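# The Number of Bins Needed by an Evolutionary Algorithm for Minimum Cost Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crawford's evolutionary algorithm EASC for Minimum Cost Submodular Cover divides the range of the benefit function into bins and keeps one set per bin. For fixed $\epsilon$, it reaches a $1-\epsilon$ fraction of the threshold with approximation ratio $\ln(1/\epsilon)+1$ in $O(n^3\rho^2)$ expected iterations, where $\rho$ is the ratio of the largest to the smallest cost. This paper studies how far that design can be improved, again for fixed $\epsilon$.

With the prescribed bins, the worst-case expected time is shown to be $\Theta(n^2\rho)$ for all $\rho\le e^{\kappa n}$, where $\kappa>0$ is a constant. With a different bin width, the same guarantee takes $O(n^2)$ expected iterations for all costs.

Lower bounds are then proven for every choice of interval bins and monotone comparison operator made independently of the benefit function, with the rest of EASC unchanged. Polynomial time requires $\Omega(n\ln\ln n/\ln n)$ bins, and that many suffice. With asymptotically fewer bins, no ratio can be guaranteed in polynomial time for general costs. For unit costs and $\epsilon<1/2$, the infimum of the ratios that can then be guaranteed is $(1-\epsilon)/\epsilon$, which three bins already approach.

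## 1 Introduction

Let $S$ be a set of $n$ elements. A function $f:2^S\to\mathbb R_{\ge0}$ is called monotone submodular when, for all $A\subseteq B\subseteq S$ and $x\notin B$:

1. $f(A)\le f(B)$;
2. $f(A\cup\{x\})-f(A)\ge f(B\cup\{x\})-f(B)$.

Such functions define the following covering problem.

**Problem 1 (Minimum Cost Submodular Cover, MCSC).** The input is a monotone submodular *benefit* $f$ with $f(\emptyset)=0$, a positive *cost* $c(x)$ for each $x\in S$, and a threshold $0<\tau\le f(S)$. The goal is to minimize $c(X)=\sum_{x\in X}c(x)$ subject to $f(X)\ge\tau$.

The greedy algorithm finds a set of benefit at least $(1-\epsilon)\tau$ whose cost is at most $\ln(1/\epsilon)+1$ times the optimum (Wolsey, 1982; Goyal et al., 2013). Crawford (2019) obtained the same guarantee with an evolutionary algorithm, EASC. It has two new ingredients: a partition of $[0,\tau]$ into *bins*, each holding at most one set, and a *comparison operator* that decides which of two sets in a bin survives.

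For fixed $\epsilon$ and $\rho=c_{max}/c_{min}$, Crawford's analysis uses $O(n\rho)$ bins and $O(n^3\rho^2)$ expected iterations. It leaves open whether this time is tight. It also leaves open whether better bins, or a better comparison operator, would allow a much smaller population. Both questions are answered here.

### 1.1 Contributions

Throughout, $\epsilon\in(0,1)$ is fixed, and
$$\nu(n)=\frac{n\ln\ln n}{\ln n}.$$
The first two results concern EASC itself.

- **The running time.** For every bin parameter in the prescribed range, EASC meets its guarantee in $O(n^2\rho)$ expected iterations (Theorem 1). For every $\rho$ up to $e^{\kappa n}$, there is a modular instance on which all those parameters need $\Omega(n^2\rho)$ iterations (Theorem 2). In particular, EASC can take exponential time.
- **Removing the cost ratio.** With a bin parameter that ignores the costs, EASC meets the same guarantee in $O(n^2)$ expected iterations. It remains polynomial with only $\lceil\nu(n)\rceil$ bins (Theorem 1).

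The other results concern all *bin schemes*, defined in Section 2. A bin scheme keeps the main loop of EASC, retains the empty set, and compares by cost in the last bin. Otherwise it may use any intervals as bins and any monotone ranking inside a bin. These choices may depend on the costs but not on $f$.

- **General costs.** With $m\le\nu(n)$ bins, every scheme needs $(n/m)^{\Omega(n/m)}$ iterations to guarantee any given ratio. EASC matches this up to the constant in the exponent. With any number of bins, every scheme needs $\Omega(n^2\ln\ln n/\ln n)$ iterations (Theorem 3).
- **Unit costs.** Let $\epsilon<1/2$. No scheme with $o(\nu(n))$ bins guarantees a constant ratio below $(1-\epsilon)/\epsilon$ in polynomial time (Theorem 4). Three bins guarantee every larger constant ratio (Proposition 1).

For unit costs, therefore, going from three bins to $n/\ln n$ bins does not improve the worst-case ratio, while a further factor $\ln\ln n$ brings it down to at most $\ln(1/\epsilon)+1$. At the value $\epsilon=0.05$ used in Crawford's experiments, this is a drop from $19$ to less than $4$.

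**Organization.** Section 1.2 reviews earlier work, and Section 2 defines bin schemes. Section 3 determines the running time of EASC. Section 4 proves the lower bounds for all schemes. The Appendix contains the three-bin algorithm and the proofs of the lemmas.

**Notation.** An optimal solution is denoted $A^*$, and $c_{min},c_{max}$ are the extreme costs of single elements. Let
$$L=\ln\frac1\epsilon,\qquad \bar f(X)=\min\Big\{\frac{f(X)}{\tau},1\Big\},\qquad g(X)=\ln\frac1{1-\bar f(X)}\in[0,\infty].$$
The function $\bar f$ is monotone submodular. A set $X$ is *near-feasible* if $\bar f(X)\ge1-\epsilon$. It is an *$\alpha$-solution* if, in addition, $c(X)\le\alpha c(A^*)$. Time is the number of iterations, each of which evaluates $f$ once. Hidden constants may depend on $\epsilon$. The indicator of a statement $E$ is $[E]$.

### 1.2 Related Work

Qian, Yu and Zhou (2015) analyzed Pareto optimization for MCSC, with a time bound that grows with the number of values of $f$. The bins of EASC were introduced to avoid this dependence. Later evolutionary guarantees cover more general covering problems (Zhang et al., 2024) and submodular maximization (Bian et al., 2020; Crawford, 2021; Liu and Qian, 2025). These are upper bounds for other algorithms. The time bound for EASC does not appear to have been improved or matched in the published literature.

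A bin scheme is a form of MAP-Elites (Mouret and Clune, 2015) with the benefit as its descriptor. Bossek and Sudholt (2023) and Qian, Xue and Wang (2024) proved approximation guarantees for MAP-Elites with particular descriptors. For set cover, the latter use one cell for each number of covered points. Horoba and Neumann (2008) showed on constructed bi-objective functions that coarsening the objective space can both help and hurt. The lower bounds in Section 4 differ in that they hold for every placement of the bins and every monotone comparison operator.

These lower bounds concern the design of EASC and do not extend to all algorithms. For unit costs, Chen and Crawford (2023) come close to the greedy guarantee with $O(n\log n)$ evaluations. The ratio $\ln(1/\epsilon)+1$ is optimal in polynomial time up to the additive $1$; see Feldman and Kuhnle (2025).

Several known ideas are used in the proofs:

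- Crediting progress from all elements of $A^*$, and not only the greedy choice, comes from stochastic greedy (Mirzasoleiman et al., 2015). Crawford (2021) used it for evolutionary algorithms.
- The supermartingale in Theorem 2 is a form of the family-tree method (Witt, 2006). The weights there define a random Cayley expander (Alon and Roichman, 1994).
- The grid in Theorem 4 and the swaps in Proposition 1 adapt the classical analysis of local search (Nemhauser, Wolsey and Fisher, 1978).

## 2 EASC and Bin Schemes

All algorithms in this paper run the loop of Crawford (2019).

> **Algorithm 1.** Start with the population $\mathcal B=\{\emptyset\}$. In each iteration:
>
> 1. Choose a parent $X\in\mathcal B$ uniformly at random.
> 2. Generate $X'$ by flipping the membership of each element of $S$ in $X$ independently with probability $1/n$.
> 3. If the bin of $X'$ is empty, add $X'$ to $\mathcal B$. If it holds a set $Y$ with $\phi(X')<\phi(Y)$, replace $Y$ by $X'$. Otherwise reject $X'$.

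A *bin scheme* specifies the bins and the function $\phi$, subject to the conditions below. It may depend on $n$, $\epsilon$, $\tau$ and the whole cost function, but not on $f$. In particular, it is not given an estimate of $c(A^*)$ computed by another algorithm.

### 2.1 The Bins

The bins are $m$ nonempty intervals that partition $[0,1]$. The last one, called the *final bin*, is $[1-\epsilon,1]$. The bin of a set $X$ is the one containing $\bar f(X)$.

EASC has a parameter $\delta\in(0,1)$. Put $w=\ln(1/\delta)$. A set with $g(X)<L$ lies in bin $\lfloor g(X)/w\rfloor$, so $m=\lceil L/w\rceil+1$. The parameter is called *prescribed* if it is in the range required by Crawford,
$$1-\frac{c_{min}}{c(A^*)}\le\delta\le1-\frac{c_{min}}{c(S)}.$$
The results of Section 3 allow $\delta$ to depend on the entire instance, including $f$.

### 2.2 The Comparison Operator

Sets are compared through $\phi(X)=\phi(\bar f(X),c(X))$, where $\phi(b,x)$ takes values in a totally ordered set and smaller is better. Three conditions are imposed:

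- Within each bin, $\phi(b,x)$ is non-increasing in $b$ and non-decreasing in $x$.
- In the final bin, $\phi(b,x)=x$.
- In the first bin, no value is smaller than $\phi(0,0)$. Hence $\emptyset$ is never removed.

EASC uses $\phi(X)=c(X)$ in its first and final bins and $\phi(X)=c(X)/g(X)$ elsewhere. It satisfies all three conditions.

The value of $\phi$ held by a bin never increases. This gives the following fact.

> **Blocking rule.** Once a set $Y$ has been generated, every later offspring $X$ in the same bin with $\phi(X)\ge\phi(Y)$ is rejected.

### 2.3 Mutation

A mutation flips exactly a given set of $t\ge1$ elements with probability at least $n^{-t}/e$. It flips $t$ or more out of $k$ given elements with probability at most $\binom kt n^{-t}\le1/t!$.

Let $N_t$ be the population size at the start of iteration $t$. The next two lemmas hold for every scheme and are proven in Appendix A.2.

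**Lemma 1.** *Consider $r$ families of sets. Suppose that a mutation of $\emptyset$ lands in each family with probability at least $p$. Then, with probability at least $1-rt^{-p}$, a member of every family is generated in the first $t$ iterations.*

**Lemma 2.** *Let $T_0$ be a stopping time, possibly infinite. Suppose that whenever $t<T_0$ and $N_t=i<M$, iteration $t$ enlarges the population with conditional probability at least $a_i/i$. Then, for every $T$,*
$$\mathbb E\sum_{t\le T,\ t<T_0}\frac1{N_t}\ \le\ \sum_{i<M}\frac1{a_i}+\frac TM .$$

## 3 The Running Time of EASC

### 3.1 Upper Bound

The first theorem holds for every bin width, prescribed or not.

**Theorem 1.** *Let $\delta\in(0,1)$, $\gamma=1/(2L+10)$ and $J=\lceil2nw/\gamma\rceil$. On every instance of MCSC, the population of EASC contains an $(L+1)$-solution after an expected number of iterations at most*
$$\frac{4e(L+1)}{\gamma}\,n\,m\,J^J .$$
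*If $\delta$ is prescribed, the expected number of iterations is also $O(n^2\rho)$.*

Two choices of $w$ are of particular interest, and neither depends on the costs.

- Taking $w=\gamma/(2n)$ gives $J=1$ and $m=O(n)$. The expected time is $O(n^2)$.
- Taking $w=L/(m-1)$ for a given $2\le m\le\lceil\nu(n)\rceil$ gives $J=O(n/m)$. The expected time is $(n/m)^{O(n/m)}$, which is polynomial when $m=\lceil\nu(n)\rceil$.

As in Crawford's analysis, the proof follows the highest bin that holds a cost-effective set. The new points are that the ratio $L+1$ always has some slack, and that this slack yields many improving mutations.

**Proof of Theorem 1.** Scaling the costs does not affect EASC, so assume $c(A^*)=1$.

**Part One.** There is $\lambda\in[0.9,1]$ such that
$$\sum_{a\in A^*}\big(1-e^{-\lambda c(a)}\big)\le1-\gamma,\qquad\text{and}\qquad \frac L\lambda+c(a)\le L+1\quad\text{for all }a\in A^*.\tag{1}$$

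If all elements of $A^*$ cost at most $1/2$, take $\lambda=1-\gamma$. The sum is then at most $\lambda$, and $L/\lambda=L+L/(2L+9)\le L+1/2$.

Otherwise take $\lambda=1$, so that the second inequality is immediate. The function $x-(1-e^{-x})$ is non-negative and increasing for $x\ge0$, and it exceeds $0.1\ge\gamma$ at $x=1/2$. This gives the first inequality.

**Part Two.** Call $X$ *good* if one of the following holds:

- $g(X)<L$ and $\lambda c(X)\le g(X)$;
- $g(X)\ge L$ and $c(X)\le L+1$.

For a set $X$ with $g(X)<L$ and for $a\in A^*$, define
$$p_X(a)=\frac{\bar f(X\cup\{a\})-\bar f(X)}{1-\bar f(X)}.$$
Adding $a$ raises $g$ by $-\ln(1-p_X(a))\ge p_X(a)$. Since $\bar f(X\cup A^*)=1$, submodularity gives $\sum_{a\in A^*}p_X(a)\ge1$.

Call $a$ *useful* for $X$ if
$$p_X(a)\ge\max\Big\{1-e^{-\lambda c(a)},\ \frac\gamma{2n}\Big\}.$$
By (1), the other elements contribute at most $1-\gamma+\gamma/2$ to the sum. Hence
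$$\sum_{a\text{ useful}}p_X(a)\ge\frac\gamma2.\tag{2}$$

A useful element is not in $X$, and it raises $g$ by at least $\lambda c(a)$. If $X$ is good and $a$ is useful, then $X\cup\{a\}$ is therefore good. When $X\cup\{a\}$ is near-feasible, this uses $c(X)<L/\lambda$ and the second inequality of (1).

**Part Three.** Fix a good set $X$ with $g(X)<L$, and consider the following auxiliary experiment. Repeatedly add an element that is useful for the current set, chosen with probability proportional to its current value of $p$. Stop as soon as $g$ is at least $\min\{L,\,g(X)+w\}$. Let $R$ be the set of added elements. By Part Two, $X\cup R$ is good.

Before the last step, $g$ has risen by less than $w$, and each step raises it by at least $\gamma/(2n)$. Hence $|R|\le J$. Let $t^*$ be any bound on $|R|$ that is valid for all such $X$, and put
$$G(R)=\min\{1,\ g(X\cup R)-g(X)\}.$$

Consider a run with $t$ steps whose chosen elements have values $p_1,\dots,p_t$. By (2), its probability is at most $\prod_i(2p_i/\gamma)$. Also $p_t\le G(R)$ and $p_1+\dots+p_{t-1}<w$. For $t\ge2$, the inequality of arithmetic and geometric means gives
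$$p_1\cdots p_{t-1}\le\Big(\frac w{t-1}\Big)^{t-1}.$$
A given set $R$ of size $t\ge2$ arises from at most $t!\le t(t-1)^{t-1}$ runs. So for every $t\ge1$,
$$\Pr[R]\le t\Big(\frac{2w}\gamma\Big)^{t-1}\frac2\gamma\,G(R)\le\frac{2n}{\gamma}\,t^*J^{t^*-1}\,n^{-t}\,G(R).$$

Let $\mu(R)\ge n^{-t}/e$ be the probability that a mutation turns $X$ into $X\cup R$. Summing over the possible outcomes $R$ gives
$$\sum_R\mu(R)\,G(R)\ \ge\ \frac{\gamma}{2en\,t^*J^{t^*-1}}.\tag{3}$$

**Part Four.** The first bin always holds the good set $\emptyset$. In any other bin, a set is good exactly when $\phi$ is at most a fixed number, namely $L+1$ in the final bin and $1/\lambda$ elsewhere. So once a good set has been generated, its bin holds a good set forever.

Let $\ell$ be the highest bin that holds a good set $X$. Define $\Phi=L+1$ if this bin is final, and $\Phi=\ell w<L$ otherwise. Then $\Phi$ never decreases.

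Suppose that bin $\ell$ is not final and that $X$ mutates into $X\cup R$, for an outcome $R$ of Part Three. If $X\cup R$ is near-feasible, $\Phi$ rises by at least $1$. Otherwise $g$ rises by some $\Delta\ge w$, and $\Phi$ rises by at least $w\lfloor\Delta/w\rfloor\ge\Delta/2$. In both cases the rise is at least $G(R)/2$.

The parent is $X$ with probability at least $1/m$. By (3) and the additive drift theorem (He and Yao, 2001), the expected time until $\Phi=L+1$ is at most
$$\frac{4e(L+1)}\gamma\,n\,m\,t^*J^{t^*-1}.\tag{4}$$
Taking $t^*=J$ proves the first claim.

**Part Five.** Let $\delta$ be prescribed. Then $w\ge1-\delta\ge1/(n\rho)$, so $m=O(n\rho)$.

If $|A^*|=1$, one may take $t^*=1$, and (4) is $O(nm)$.

Otherwise $c_{min}\le1/2$, and therefore
$$w\le-\ln(1-c_{min})\le(2\ln2)\,c_{min}\le2\lambda c_{min}.$$
Two useful elements thus raise $g$ by at least $w$, so one may take $t^*=2$. Since $mw\le L+2$, the bound (4) is $O(nm(1+nw))=O(nm+n^2)=O(n^2\rho)$. ∎

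### 3.2 Lower Bound

The second claim of Theorem 1 is tight, even when the benefit is modular.

**Theorem 2.** *There is $\kappa=\kappa(\epsilon)>0$ such that the following holds for all large $n$ and all $1\le\rho\le e^{\kappa n}$. There is an instance with modular benefit and cost ratio $\rho$ on which EASC, with any prescribed $\delta$, has probability at least $1/2$ of generating no near-feasible set in the first $\lfloor\kappa^2n^2\rho/3\rfloor$ iterations.*

A near-feasible set in this instance has $\Omega(n)$ elements. Building one takes $\Omega(n)$ *rounds*, where iteration $t$ counts as $1/N_t$ of a round. Meanwhile the population grows to $\Omega(n\rho)$ sets, which makes the rounds long.

**Proof of Theorem 2.**

**Part One.** Let $n'=n-1$ and $q=\lfloor(\rho+1)/2\rfloor$, so that $\rho/3\le q$ and $2q-1\le\rho$. One element has cost $1$ and weight $0$; its role is to make the bins narrow. The other $n'$ elements form a set $S'$. Each $x\in S'$ has cost $\rho$ and a weight $\xi_x\in\{q,\dots,2q-1\}$. Let $f$ be the total weight, and let $\tau=f(S)$.

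Then $A^*=S'$ and $\tau\le n'\rho=c(A^*)$. Measured in units of $f$, every non-final bin is a half-open interval of length at most $(1-\delta)\tau\le1$. So outside the final bin, different values of $f$ lie in different bins.

Choose the weights so that
$$\Big|\frac1{n'}\sum_{x\in S'}e^{2\pi\mathrm i h\xi_x/q}\Big|\le\frac1{16}\qquad\text{for }h=1,\dots,q-1 .$$
By Hoeffding's inequality for the real and imaginary parts, independent uniform weights fail this with probability at most $4qe^{-n'/2048}$. This is less than $1$ for small $\kappa$ and large $n$.

Fourier expansion, the Cauchy–Schwarz inequality and Parseval's identity now give the usual mixing bound. For all $U,V\subseteq\mathbb Z_q$,
$$\#\{(u,x)\in U\times S':u+\xi_x\in V\}\le n'\Big(\frac{|U||V|}q+\frac{\sqrt{|U||V|}}{16}\Big).\tag{5}$$

Put $\theta=(1-\epsilon)n'/4$. Every near-feasible set has more than $2\theta$ elements. Let $T_0$ be the first iteration that starts with a set of more than $\theta$ elements in the population.

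**Part Two.** It is shown next that an iteration $t<T_0$ enlarges the population with probability at least
$$\frac{\min\{N_t,q\}}{100N_t}.$$

Let $V$ be the set of the $N_t$ benefits in the population, and let $V_i=V\cap[iq,(i+1)q)$. Let $i^*$ be the largest index with $|V_i|\ge q/16$, or $0$ if there is none. The set $V'=\bigcup_{i\ge i^*}V_i$ has at least $\min\{N_t,q\}/16$ members.

Consider the pairs $(v,x)\in V'\times S'$. If $v\in V_i$ and $v+\xi_x\in V$, then $v+\xi_x\in V_{i+1}\cup V_{i+2}$. Both of these sets have fewer than $q/16$ members, and each $V_i$ maps injectively to $\mathbb Z_q$. By (5), the number of pairs with $v+\xi_x\in V$ is at most
$$n'\sum_{i\ge i^*}\ \sum_{j\in\{i+1,i+2\}}\Big(\frac{|V_i|}{16}+\frac{|V_i|+|V_j|}{32}\Big)\le\frac{n'|V'|}4 .$$
For at most $\theta|V'|\le n'|V'|/4$ pairs, $x$ already belongs to the member with benefit $v$.

At least $n'|V'|/2$ pairs remain. For each of them, adding $x$ gives a set with a new benefit and at most $\theta+1\le2\theta$ elements. This set falls in an empty bin. Each such step has probability at least $1/(enN_t)$, and the claim follows for large $n$.

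**Part Three.** Let $T=\lfloor\kappa^2n^2q\rfloor$ and $\sigma=\sum_{t\le T,\,t<T_0}1/N_t$. Apply Lemma 2 with $M=\lceil\kappa nq\rceil$ and $a_i=\min\{i,q\}/100$. For large $n$,
$$\mathbb E\,\sigma\le100(1+\ln q+\kappa n)+\kappa n\le301\kappa n .$$

Let $W_t=\sum_{X\in\mathcal B}2^{|X|}$ at the start of iteration $t$, so that $W_1=1$. The number $F$ of flipped elements satisfies $\mathbb E\,2^F=(1+1/n)^n\le e$. Hence the conditional expectation of $W_{t+1}$ is at most $(1+e/N_t)W_t$. It follows that
$$W_t\exp\Big(-e\sum_{s<t}\frac1{N_s}\Big)$$
is a supermartingale. Stopping it at $T_1=\min\{T_0,T+1\}$ gives $\mathbb E[W_{T_1}\exp(-e\sigma)]\le1$.

By Markov's inequality, with probability at least $1/2$ both $\sigma\le1204\kappa n$ and $W_{T_1}\le4\exp(e\sigma)$ hold. If $\kappa$ is small enough, these imply $W_{T_1}<2^\theta$, and hence $T_0>T+1$. A first near-feasible offspring would have entered the empty final bin, so none was generated. ∎

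## 4 Lower Bounds for All Bin Schemes

A scheme with few bins has wide bins. Inside a wide bin, it must decide whether a little more benefit is worth much more cost. If it declines, it can be kept from ever crossing the bin. If it accepts, expensive sets can displace the cheap sets that lead to the optimum.

All instances in this section have $\tau=1$, and their benefits are weighted coverage functions. Split $S$ into sets $Z$ and $D$ with $|Z|=\lceil n/2\rceil$ and $|D|=\lfloor n/2\rfloor$. For $H\ge1$, let $c_H$ give cost $1$ to the elements of $Z$ and cost $H$ to those of $D$.

The following lemma handles schemes that decline. It is proven in Appendix A.2.

**Lemma 3.** *Consider a scheme for the costs $c_H$. Suppose that $b>0$, that $[b,b+\omega]$ lies in one non-final bin, and that*
$$\phi(b,1)\le\phi(b+\omega,JH),\qquad\text{where }J=\lfloor\omega|D|/2\rfloor .$$
*Then there is a benefit function for which, with probability $1-o(1)$ as $J\to\infty$, no near-feasible set is generated in the first $\sqrt{J!}$ iterations.*

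### 4.1 General Costs

**Theorem 3.** *There is $\kappa=\kappa(\epsilon)>0$ with the following properties. Let $\alpha\ge1$, possibly depending on $n$, and consider any bin scheme with $m$ bins for the costs $c_H$, where $H=\alpha n$.*

1. *There is a benefit function for which, with probability $1-o(1)$ as $n/m\to\infty$, no $\alpha$-solution is generated in the first $(n/m)^{\kappa n/m}$ iterations.*
2. *For large $n$ and every $m$, there is a benefit function for which, with probability at least $1/2$, no $\alpha$-solution is generated in the first $\kappa n\,\nu(n)$ iterations.*

By Theorem 1, the first bound is tight for $m\le\nu(n)$ up to the constant in the exponent. The second is within a factor $O(\ln n/\ln\ln n)$ of the time attained by EASC.

**Proof of Theorem 3.**

**Part One.** Let $\omega=(1-\epsilon)/(5m)$ and $J=\lfloor\omega|D|/2\rfloor$. As $n/m\to\infty$, one has $J=\Theta(n/m)$. For the first claim it is therefore enough to consider $\sqrt{J!}$ iterations.

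Some bin meets $[(1-\epsilon)/2,\,1-\epsilon)$ in an interval longer than $2\omega$. Choose $[b-\omega,b+\omega]$ inside this intersection. If $\phi(b,1)\le\phi(b+\omega,JH)$, then Lemma 3 applies. So assume that
$$\phi(b,1)>\phi(b+\omega,JH)\ge\phi(b+\omega,H).\tag{6}$$

Split $D$ as evenly as possible into $D_1$ and $D_2$. Let $y(X)=|X\cap Z|/|Z|$ and
$$f(X)=y(X)+(b+\omega)\,[X\cap D_1\ne\emptyset]+[X\cap D_2\ne\emptyset].$$
The set $Z$ is feasible and costs less than $n$. So an $\alpha$-solution avoids $D$ and has $y\ge1-\epsilon>b$.

**Part Two.** The following events hold together with probability $1-o(1)$:

- A singleton from $D_1$ and a singleton from $D_2$ are generated in the first $\lfloor\sqrt J\rfloor$ iterations. This follows from Lemma 1.
- At most $J$ flips occur in total during those iterations. This follows from Markov's inequality.
- None of the first $\sqrt{J!}$ iterations flips $J$ or more elements. This follows from a union bound.

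On these events, it is shown by induction that every member of the population has $y\le b-\omega$. This holds during the first $\lfloor\sqrt J\rfloor$ iterations, since $J/|Z|\le\omega\le b-\omega$.

A later offspring $X$ has $y(X)\le b-\omega+J/|Z|\le b$. Suppose that $y(X)>b-\omega$.

*Case (i): $X\subseteq Z$.* The benefit of $X$ is in $(b-\omega,b]$ and its cost is at least $1$, so $\phi(X)\ge\phi(b,1)$. By (6), $X$ is blocked by the singleton from $D_1$.

*Case (ii): $X$ meets $D$.* Then $f(X)\ge\min\{2b,1\}\ge1-\epsilon$ and $c(X)\ge H$. So $X$ is blocked in the final bin by the singleton from $D_2$.

This completes the induction. No offspring has $y>b$, which proves the first claim.

**Part Three.** By the first claim, there is a constant $\kappa'>0$ such that every scheme with $m\le\kappa'\nu(n)$ fails for $n^2$ iterations with probability $1-o(1)$. For the second claim, assume therefore that $m>\kappa'\nu(n)$.

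Choose $m'=\min\{m-2,|D|\}$ bins other than the first and the final one, and choose a point in each. Assign these points to the elements $x\in D$ as values $b_x$, as evenly as possible. Give one element $a\in Z$ the value $b_a=1$, and give the rest of $Z$ the value $0$. Let
$$f(X)=\max_{x\in X}b_x,\qquad f(\emptyset)=0.$$
An $\alpha$-solution must contain $a$ and avoid $D$.

Until such a set is generated, every nonempty member of the population meets $D$, and only the member in the final bin can contain $a$. If the parent is $\emptyset$ or the member in the final bin, success requires one specified flip. For any other parent it requires two. So the conditional probability of a first success in iteration $t$ is at most
$$\frac2{nN_t}+\frac1{n^2}.$$

Each chosen bin is assigned at least $|D|/(2m')$ elements. While $N_t\le m'/2$, at least $|D|/4\ge n/12$ singletons therefore belong to empty bins. Mutations of $\emptyset$ then enlarge the population with probability at least $1/(33N_t)$.

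Apply Lemma 2 with $M=\lfloor m'/1000\rfloor\le n/2000$ and $T=\lfloor nM/10\rfloor$. The probability of success within $T$ iterations is at most
$$\frac2n\Big(33M+\frac TM\Big)+\frac T{n^2}<\frac14 .$$
Since $T=\Omega(n\,\nu(n))$, the second claim follows. ∎

### 4.2 Unit Costs

With unit costs, local search inside the final bin already gives a constant ratio. The following is proven in Appendix A.1.

**Proposition 1.** *Let $\epsilon<1/2$. There is a scheme with three bins that, for every constant $\alpha>(1-\epsilon)/\epsilon$, finds an $\alpha$-solution of every unit-cost instance in expected polynomial time.*

The last theorem shows that no scheme with $o(\nu(n))$ bins does better.

**Theorem 4.** *Fix $\epsilon<1/2$, $1\le\alpha<(1-\epsilon)/\epsilon$ and $d\ge1$. There is $\kappa=\kappa(\epsilon,\alpha,d)>0$ such that the following holds for every unit-cost bin scheme with $m\le\kappa\,\nu(n)$ bins. There is a benefit function for which, with probability $1-o(1)$ as $n\to\infty$, no $\alpha$-solution is generated in the first $n^d$ iterations.*

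The hard instance is a grid that can be covered cheaply by its rows or expensively by its columns. A small perturbation lets the columns win in every non-final bin. The final bin is then left in a local optimum.

**Proof of Theorem 4.**

**Part One.** Choose a rational $\beta$ with $\alpha/(1-\epsilon)<\beta<1/\epsilon$, and put $\zeta=1-\epsilon\beta>0$. Choose an integer $t>\max\{d,2/\zeta\}$. Then choose $k$ so large that $K=\beta k$ is an integer and
$$\frac{\zeta k}2\ge2t+1,\qquad\epsilon K\ge2,\qquad(1-\epsilon)\beta k-1-2t\beta>\alpha k.\tag{7}$$
Let $P=kK$. None of these numbers depends on $n$. Set
$$\kappa=\frac1{39dP^2},\qquad\omega=\frac1{3mP^2},\qquad J=\lfloor\omega|D|/2\rfloor .$$

For large $n$,
$$J\ge\frac n{13mP^2}\ge\frac{3d\ln n}{\ln\ln n}.$$
Consequently $\sqrt{J!}\ge n^d$ and $J\ge K+k$. If Lemma 3 applies with $H=1$, the theorem follows. So assume that
$$\phi(b,1)>\phi(b+\omega,K+k)\tag{8}$$
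whenever $b>0$ and $[b,b+\omega]$ lies in a non-final bin.

**Part Two.** Take a grid with $k$ rows and $K$ columns. The ground set has one element for each row. The other $n-k$ elements are divided as evenly as possible among $K+k$ types: one type for each column, and one for each single cell of the first column. Every element covers the cells that it names.

Let $u(X)$ be the number of cells covered by $X$. Let $v(X)$ be the number covered by those elements of $X$ that are not rows. Define
$$f(X)=s\,[X\ne\emptyset]+\frac{u(X)}P+\omega\,v(X),$$
where the shift $s\in[0,1/P)$ is chosen next. The rows form a feasible set, so $c(A^*)\le k$.

A nonempty set with $u(X)=u$ has its benefit in the interval
$$I_u=\Big[s+\frac uP,\ s+\frac uP+P\omega\Big].$$
For a given endpoint of a bin, the shifts that put it in some $I_u$ have measure at most $P\omega$. There are at most $m+1$ endpoints, and $(m+1)P\omega<1/P$. So $s$ can be chosen such that no $I_u$ contains an endpoint.

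The bin of a nonempty set now depends only on $u(X)$. A set is near-feasible exactly when $u(X)\ge u_0$, where
$$u_0=\lceil(1-\epsilon-s)P\rceil,\qquad|u_0-(1-\epsilon)P|<1 .$$
The second inequality in (7) gives $u_0\le(K-1)k$.

**Part Three.** For $1\le u<u_0$, let $Y_u$ consist of $\lfloor u/k\rfloor$ distinct columns other than the first, together with $u\bmod k$ distinct single cells. Then $u(Y_u)=v(Y_u)=u$ and $|Y_u|\le K+k$. Let $Y^*$ consist of $x_0=\lceil u_0/k\rceil$ distinct columns. This set is near-feasible.

For large $n$, every type has at least $n/(2(K+k))$ copies. So a mutation of $\emptyset$ yields a copy of any given one of these sets with probability at least $(2(K+k))^{-(K+k)}/e$, which is a constant.

By Lemma 1 and two union bounds, the following events hold together with probability $1-o(1)$:

- Copies of $Y^*$ and of all the $Y_u$ are generated in the first $\lfloor\sqrt n\rfloor$ iterations.
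- No row is flipped in those iterations.
- None of the first $n^d$ iterations flips $t$ or more rows. This fails with probability at most $\binom kt n^{d-t}$.

These events are assumed from now on.

**Part Four.** No set containing a row is accepted into a non-final bin.

To see this, let $X$ contain a row, and let $u=u(X)<u_0$. Since $u<(K-1)k$, some column other than the first is missing from $X$. The cell where this column meets a row of $X$ counts toward $u(X)$ but not toward $v(X)$. So $v(X)\le u-1$.

Put $b=s+u/P+\omega(u-1)$. Then $f(X)\le b$ and $f(Y_u)=b+\omega$, and all these values lie in $I_u$. By (8),
$$\phi(X)\ge\phi(b,1)>\phi(b+\omega,K+k)\ge\phi(Y_u).$$
Hence $X$ is blocked by $Y_u$.

**Part Five.** A set with $y<k$ rows and $x$ other elements satisfies
$$u\le yK+x(k-y).\tag{9}$$
Suppose that $x+y\le x_0$ and $t\le y\le2t$. Note that $x_0k\le u_0+k-1$ and $K-x_0\le\epsilon\beta k+1$. By (9) and (7),
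$$\begin{aligned}
u&\le x_0k+y\,(K-x_0-k+y)\\
&\le u_0+k-1-y\,(\zeta k-1-y)\\
&\le u_0+k-1-\frac{t\zeta k}2\ <\ u_0 .
\end{aligned}$$
So a near-feasible set with between $t$ and $2t$ rows has more than $x_0$ elements, and it is blocked by $Y^*$.

A parent with fewer than $t$ rows produces an offspring with fewer than $2t$ rows. By Part Four and the preceding paragraph, this offspring is rejected unless it has fewer than $t$ rows. By induction, every generated set has fewer than $2t$ rows.

If such a set is near-feasible, then (9) and (7) give
$$x\ge\frac{u_0-2tK}k\ge(1-\epsilon)\beta k-1-2t\beta>\alpha k\ge\alpha c(A^*).$$
So it is not an $\alpha$-solution. ∎

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- C. Bian, C. Feng, C. Qian and Y. Yu. An efficient evolutionary algorithm for subset selection with general cost constraints. *AAAI*, 2020.
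- J. Bossek and D. Sudholt. Runtime analysis of quality diversity algorithms. *GECCO*, 2023.
- W. Chen and V. G. Crawford. Bicriteria approximation algorithms for the submodular cover problem. *NeurIPS*, 2023. arXiv:2309.14558.
- V. G. Crawford. An efficient evolutionary algorithm for minimum cost submodular cover. *IJCAI*, 2019. arXiv:1908.01029.
- V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. *IJCAI*, 2021.
- M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
- A. Goyal, F. Bonchi, L. V. S. Lakshmanan and S. Venkatasubramanian. On minimizing budget and time in influence propagation over social networks. *Social Network Analysis and Mining*, 2013.
- J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 2001.
- C. Horoba and F. Neumann. Benefits and drawbacks for the use of ε-dominance in evolutionary multi-objective optimization. *GECCO*, 2008.
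- D.-X. Liu and C. Qian. Improved theoretically-grounded evolutionary algorithms for subset selection with a linear cost constraint. *ICML*, 2025.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.
- G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.
- C. Qian, K. Xue and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. *IJCAI*, 2024.
- C. Qian, Y. Yu and Z.-H. Zhou. On constrained Boolean Pareto optimization. *IJCAI*, 2015.
- C. Witt. Runtime analysis of the (μ+1) EA on simple pseudo-Boolean functions. *Evolutionary Computation*, 2006.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.
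- Y. Zhang, C. Zhu, S. Tang, Y. Ran, D.-Z. Du and Z. Zhang. Evolutionary algorithm on general cover with theoretically guaranteed approximation ratio. *INFORMS Journal on Computing*, 2024.

## A Appendix

### A.1 The Three-Bin Algorithm

**Proof of Proposition 1.** Use the bins $\{0\}$, $(0,1-\epsilon)$ and $[1-\epsilon,1]$. Let $\phi(b,x)=-b$ in the middle bin and $\phi(b,x)=x$ in the other two. Put $k=|A^*|$, and fix an integer $t\ge1$ with
$$\Big(1+\frac1t\Big)\frac{1-\epsilon}\epsilon\le\alpha .$$

If $k\le t$, then $A^*$ is generated from $\emptyset$ in $O(n^t)$ expected iterations. So assume $k>t$.

Until the final bin is occupied, the largest benefit in the population does not decrease. By submodularity, some element raises $g$ of the corresponding member by at least $1/n$. Each iteration makes this addition with probability at least $1/(3en)$. The final bin is therefore reached in $O(n^2)$ expected iterations.

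Let $X$ be the member in the final bin, and suppose that $|X|>\alpha k$. In particular, $|X|>t+1$. Obtain $Y$ by deleting $t+1$ uniformly random elements of $X$. Independently, let $R$ be a uniformly random $t$-element subset of $A^*$.

The mean of a submodular function over the $i$-element subsets of a fixed set is concave in $i$. Applying this first to $R\mapsto\bar f(Y\cup R)$ and then to $Y$ gives
$$\begin{aligned}
\mathbb E\,\bar f(Y\cup R)&\ge\frac tk+\Big(1-\frac tk\Big)\Big(1-\frac{t+1}{|X|}\Big)(1-\epsilon)\\
&\ge1-\epsilon+\frac{\epsilon t}k-\frac{(1-\epsilon)(t+1)}{|X|}\\
&\ge1-\epsilon .
\end{aligned}$$

So some near-feasible set smaller than $X$ differs from $X$ in at most $2t+1$ elements. The member in the final bin therefore shrinks after $O(n^{2t+1})$ expected iterations. At most $n$ such improvements are needed. ∎

### A.2 Lemmas

**Proof of Lemma 1.** At the start of iteration $i$, the population has at most $i$ members, and one of them is $\emptyset$. So this iteration hits a given family with conditional probability at least $p/i$. The family is missed in all of the first $t$ iterations with probability at most
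$$\prod_{i\le t}\Big(1-\frac pi\Big)\le t^{-p}.$$
A union bound over the $r$ families finishes the proof. ∎

**Proof of Lemma 2.** The population never shrinks, so it grows from size $i$ at most once. For $i<M$, the expected number of iterations $t<T_0$ with $N_t=i$ is therefore at most $i/a_i$. Each of them contributes $1/i$ to the sum. The iterations with $N_t\ge M$ contribute at most $T/M$ in total. ∎

**Proof of Lemma 3.** Let
$$f(X)=b\,[X\ne\emptyset]+\frac{|X\cap D|}{|D|}.$$
The set $D$ is feasible. By Lemma 1, Markov's inequality and a union bound, the following events hold together with probability $1-o(1)$:

- A singleton from $Z$ is generated in the first $\lfloor\sqrt J\rfloor$ iterations.
- At most $J$ flips occur in total during those iterations.
- None of the first $\sqrt{J!}$ iterations flips $J$ or more elements.

On these events, it is shown by induction that every member of the population contains at most $J$ elements of $D$. This is clear during the first $\lfloor\sqrt J\rfloor$ iterations.

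A later nonempty offspring $X$ contains at most $2J$ elements of $D$, so its benefit is in $[b,b+\omega]$. If it contains more than $J$ of them, then
$$\phi(X)\ge\phi(b+\omega,JH)\ge\phi(b,1),$$
and $X$ is blocked by the singleton from $Z$. This completes the induction.

Every generated set therefore has benefit at most $b+\omega<1-\epsilon$. ∎
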